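# The Price of Adaptivity in Multi-Armed Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples one of $k$ Gaussian arms per round and must detect, as early as possible, that some arm has a positive mean. Optimal tests are known in the limit where the error level $\alpha$ vanishes. At moderate confidence, the cost of finding a good arm matters, and existing instance-wise bounds differ by polylogarithmic factors. We determine how closely one test can approach an oracle that knows the means up to relabeling. For fixed $\alpha$ and nonnegative means that are not extremely small, the optimal competitive ratio is $(1+o(1))\ln k/\sqrt{8\pi e}$. It is attained by restarting at a square-root boundary. For means of either sign and every $\alpha\le1/8$, a tournament test has ratio $\mathcal O(\ln k)$, apart from an iterated logarithm that is already necessary for one arm.

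## 1 Introduction

Machine learning models are routinely evaluated on many tasks and subpopulations, and each evaluation may require an expensive label. An evaluator who suspects that an update has caused harm must therefore decide where to look next, as well as when to stop. The question under test is

$$H_0:\ \text{the update has not increased the loss on any of the $k$ tasks.}$$

In bandit language, the evaluator asks whether the largest of $k$ means exceeds a threshold. Kaufmann, Koolen and Garivier [13] solved this problem in the limit $\alpha\to0$, where nearly all samples go to confirming the best arm. They left open the optimal behavior at moderate confidence.

In that regime the main expense is search. A few strongly affected arms call for a brief look at every arm, while many weakly affected arms call for a long look at a few. Existing methods divide their effort among such strategies and lose logarithmic factors [10, 12, 15]. To our knowledge, it was unknown whether any loss growing with $k$ is necessary.

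We show that a factor of order $\ln k$ is necessary and sufficient, and we find its exact constant for nonnegative means. The lower bound rests on an inequality that limits the evidence any sampling rule can gather across all effect sizes at once. The boundary at which this inequality is tight gives the optimal test.

## 2 Problem Formulation

There are $k\ge2$ arms with unknown means $\theta\in[-1,1]^k$. In each round, the learner chooses an arm $i$ using past data and internal randomness, and observes a fresh $N(\theta_i,1)$ variable. The hypotheses are

$$H_0:\max_i\theta_i\le0\qquad\text{and}\qquad H_1:\max_i\theta_i>0 .$$

A test $\phi$ consists of a sampling rule and a stopping time $\tau\in\{0,1,\dots,\infty\}$ at which it rejects. It has level $\alpha$ if $P_\theta(\tau<\infty)\le\alpha$ throughout $H_0$.

Let $T(\phi,\theta)$ be the average of $\mathbb E[\tau]$ over all permutations of $\theta$, and define

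$$\mathrm{opt}(\theta)=\inf\{T(\phi,\theta):\phi\text{ has level }\alpha\}.$$

This is the cost of a test designed for the multiset of means, which we call the *profile*. The *competitive ratio* of $\phi$ at $\theta$ is $T(\phi,\theta)/\mathrm{opt}(\theta)$. Relabeling the arms at random makes a test symmetric without changing $T$ or its level. In proofs, we let sampling continue after $\tau$.

**Additional Notation.** We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\|\cdot\|$ is the Euclidean norm. The variable $Z$ is standard normal, with distribution function $\Phi$. We set
$$\kappa=\Phi'(1)=1/\sqrt{2\pi e}.$$
An instance is *$(s,\mu)$-flat* if $s$ means equal $\mu>0$ and the others vanish. The letters $c,C$ denote positive absolute constants.

### 2.1 Related Work

**Testing the extreme mean.** Besides asymptotic optimality, [13] gives lower bounds for symmetric algorithms. Sandoval, Waudby-Smith and Jordan [17] obtain optimal rejection times as $\alpha\to0$ for multi-armed tests by betting. The closest nonasymptotic results are those of Katz-Samuels and Jamieson [12] and Li and Cheung [15]. Their bounds account for several good arms and match up to polylogarithmic factors.

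**Search.** With known parameters, restarted likelihood ratio tests are the classical solution [5, 14]. The order $k/(s\mu^2)$ for flat instances also appears in adaptive sensing [4]. Jamieson, Haas and Recht [10] adapt to an unknown prevalence and effect size at a logarithmic cost.

**The cost of not knowing the instance.** Our benchmark is the one used for best-arm identification in the gap-entropy conjecture [1, 6]. Logarithmic prices are known to be necessary for universal restarts [16] and for fixed-budget best-arm identification [3].

**Techniques.** Exit times from square-root boundaries were studied by Breiman [2] and Shepp [18]. Tournaments with lengthening matches go back to [8]. They are closely related to sequential halving [11], whose behavior with many good arms is analyzed in [21]. One of our lower bounds uses the arm-swapping idea of [19].

## 3 A Primer in Multi-Armed Testing

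**Martingales.** Let $N_{i,t}$ and $S_{i,t}$ be the number and the sum of the observations from arm $i$ after $t$ rounds. Define

$$L_{i,t}(\mu)=\exp\left(\mu S_{i,t}-\mu^2N_{i,t}/2\right).$$

Under $P_0$, where all means vanish, this is a martingale. The product $\prod_iL_{i,t}(\theta_i)$ is the likelihood ratio of $P_\theta$ to $P_0$.

We use two standard facts. By Ville's inequality [20], a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. Also, for the data up to a bounded stopping time $\sigma$ (see [9]),

$$\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\sum_i(\theta_i-\theta_i')^2\,\mathbb E_\theta N_{i,\sigma}.\tag{1}$$

### 3.1 Testing with a Known Profile

**Proposition 3.1 (Stopping time of the oracle).** *Every $\theta\in H_1$ satisfies*
$$\mathrm{opt}(\theta)\ge 2(1-\alpha)\,k/\|\theta\|^2 .$$
*For fixed $\alpha$, this is tight up to a factor $1+o(1)$ on $(s,\mu)$-flat instances with $\mu\to0$ and $s/k\to0$.*

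Appendix A.1 has the proof. The matching test is tuned to $\mu$, so the question is what happens when $\mu$ is unknown.

## 4 Optimal Tests for an Unknown Profile

### 4.1 A Lower Bound for Every Test

**Theorem 4.1 (Price of adaptivity).** *Fix $\alpha\in(0,1)$ and let $k\to\infty$. For every level-$\alpha$ test $\phi$ there is an $(s,\mu)$-flat instance with $\mu=o(1)$, $s/k=o(1)$ and $\|\theta\|=1+o(1)$ such that*
$$T(\phi,\theta)\ge(1-o(1))\,(1-\alpha)\,\kappa\,k\ln k .$$
*The $o(1)$ terms are uniform over tests.*

The proof is in Appendix A.2. Its main ingredient, Lemma B.1, shows that all effect sizes draw on one budget of evidence. Flat instances of unit norm have $\ln\mu$ ranging over an interval of length $\frac12\ln k$, so some effect size receives little of that budget.

### 4.2 The Square-Root Test

Let $\psi(x)=(x^2-1)\mathbf 1\{x>1\}$. A *trial* with integer parameters $1\le a\le b$ and real parameters $\varepsilon\in(0,1]$, $z\ge1$ proceeds as follows.

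1. Choose an arm $i$ uniformly. Let $W$ be the running sum of fresh observations from it. Interpolate with independent Brownian bridges, so that $W$ is a Brownian motion with drift $\theta_i$.
2. After $a$ pulls, continue with probability $\min\{1,\varepsilon\psi(W_a/\sqrt a)\}$.
3. Abandon the trial as soon as $W_u\le\sqrt u$ for some $u\in[a,b]$.
4. If the trial lasts until $b$, reject $H_0$ when $W_b\ge z\sqrt b$.

For $k\ge3$, set $\varepsilon=(\ln k)^{-1/2}$ and $\alpha'=\alpha/\ln k$. Let $\bar k$ be the least power of two that is at least $k\ln k$.

The test $\phi^{\mathsf{sqrt}}$ rejects at time zero with probability $\alpha-\alpha'$. Otherwise it runs phases $r=1,2,\dots$, where phase $r$ consists of $b_r/a_r$ independent trials with

$$a_r=\max\{1,2^r/\bar k\},\qquad b_r=2^r,\qquad z_r=2\sqrt{\ln(2r^2/\alpha')}.$$

The initial coin serves only to match the oracle's factor $1-\alpha$.

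**Theorem 4.2 (Stopping time of $\phi^{\mathsf{sqrt}}$).** *The test $\phi^{\mathsf{sqrt}}$ has level $\alpha$. For fixed $\alpha$ and $k\to\infty$, uniformly over $\theta$ with $\|\theta^+\|\ge e^{-(\ln k)^2}$,*
$$\mathbb E_\theta[\tau]\le(1+o(1))\,(1-\alpha)\,\kappa\,\frac{k\ln k}{\|\theta^+\|^2}.$$

See Appendix A.3 for the proof. Combining Proposition 3.1 with Theorems 4.1 and 4.2 gives our main result.

**Corollary 4.3 (Optimal competitive ratio).** *Let $\Theta_k=\{\theta\in[0,1]^k:\|\theta\|\ge e^{-(\ln k)^2}\}$. For fixed $\alpha\in(0,1)$, with the infimum taken over level-$\alpha$ tests,*
$$\inf_\phi\ \sup_{\theta\in\Theta_k}\frac{T(\phi,\theta)}{\mathrm{opt}(\theta)}=(1+o(1))\,\frac{\ln k}{\sqrt{8\pi e}}.$$

Table 1 collects the bounds.

| Test | Stopping time | Instances |
|---|---|---|
| Oracle | $2+o(1)$ | flat, with $\mu\to0$ and $s/k\to0$ |
| Any single test | at least $(\kappa-o(1))\ln k$ | some such flat instance |
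| $\phi^{\mathsf{sqrt}}$ | at most $(\kappa+o(1))\ln k$ | all of $\Theta_k$ |

*Table 1: Expected stopping times for fixed $\alpha$, in units of $(1-\alpha)k/\|\theta\|^2$.*

### 4.3 The Tournament Test

Arms with negative means can be discarded early, and at small $\alpha$ it pays to ignore weakly positive arms. To capture both effects, define

$$H(\mu)=\sum_{j=1}^k\frac1{(\mu+\theta_j^-)^2},\qquad \mathcal E(\Delta)=\sum_{i:\theta_i\ge\Delta}\frac1{H(\theta_i)} .$$

Let $J^*=\lceil\log_2(C_0k)\rceil$, where $C_0\ge1$ is the absolute constant of Lemma B.3. For a power of two $n\ge2$, put $J=\min\{\log_2n,J^*\}$.

A *tournament of size $n$* draws $2^J$ entrants uniformly from the arms, with replacement. In round $j=0,\dots,J-1$, the remaining entrants are paired in a fixed bracket. Each receives $m_j=2^{j-J}n$ fresh pulls, and the larger sum advances. Every round costs $n$ pulls.

Phase $r\ge1$ of the test $\phi^{\mathsf{tour}}$ makes three independent attempts. An attempt runs a tournament of size $2^r$ and pulls the champion $n_r=2^rJ^*$ more times. It rejects if the sum of these pulls is at least $\sqrt{2n_r\ln(6r^2/\alpha)}$.

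**Theorem 4.4 (Stopping time of $\phi^{\mathsf{tour}}$).** *Let $\alpha\le1/8$. The test $\phi^{\mathsf{tour}}$ has level $\alpha$. For every $\theta\in H_1$, with minima over $0<\Delta\le\max_i\theta_i$,*

$$\mathrm{opt}(\theta)\ge c\min_\Delta\left\{\frac1{\mathcal E(\Delta)}+\frac{\ln(1/\alpha)}{\Delta^2}\right\},\tag{2}$$

$$\mathbb E_\theta[\tau]\le C\min_\Delta\left\{\frac{\ln k}{\mathcal E(\Delta)}+\frac{\ln(1/\alpha)+\ln\ln(16/\Delta)}{\Delta^2}\right\}.\tag{3}$$

*In particular, its competitive ratio is at most*
$$C\left(\ln k+\frac{\ln\ln(16+\mathrm{opt}(\theta))}{\ln(1/\alpha)}\right).$$

Appendix A.4 contains the proof. Neither term of this ratio can be removed.

**Dependence on $k$.** Theorem 4.1 forces the first term on instances with $\mathrm{opt}(\theta)=\mathcal O(k)$.

**Dependence on the effect size.** If all means equal $\mu$, the choice of arm is irrelevant and $\mathrm{opt}(\theta)=\mathcal O(\mu^{-2}\ln(1/\alpha))$. Farrell's theorem [7] shows that any one test needs order $\mu^{-2}\ln\ln(1/\mu)$ samples along some sequence $\mu\to0$. This is also why Corollary 4.3 needs a lower limit on $\|\theta\|$.

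### 4.4 Deciding in Both Directions

In [13], a procedure must announce the sign of $\max_i\theta_i$. It is *$\delta$-correct* if it errs with probability at most $\delta$ whenever that maximum is nonzero.

**Corollary 4.5.** *Define $\mathrm{opt}$ over $\delta$-correct procedures. On instances in $H_1$, the optimal ratio in Corollary 4.3 is unchanged for fixed $\delta<1/2$. For $\delta\le1/16$ and $\alpha=2\delta$, (2) holds and some $\delta$-correct procedure satisfies (3).*

The reduction is given in Appendix A.5.

## 5 Conclusion

When testing the largest of $k$ Gaussian means, not knowing the profile costs a factor of order $\ln k$, in addition to the classical iterated logarithm. For nonnegative means and a fixed level, the leading constant is $1/\sqrt{8\pi e}$. This constant is asymptotic, and our error terms decay only as a power of $1/\ln k$. We have not determined the constant for means of both signs. Nor have we optimized the time needed to certify that every mean is negative.

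## A Proofs

### A.1 Proof of Proposition 3.1

**Lower bound.** Let $\bar\theta$ be the average of the means. Take any $m>\|\theta\|^2/k$, and put $w=m-\bar\theta^2\in(0,m]$. Let $S_t=\sum_iS_{i,t}$, and let $Q$ be the law under which all means equal $\bar\theta$.

By the arithmetic–geometric mean inequality, the likelihood ratio averaged over permutations is at least $e^{\bar\theta S_t-mt/2}$. Hence

$$T(\phi,\theta)\ge\sum_{t\ge0}e^{-wt/2}Q(\tau>t)\ge\frac2w\left(1-\mathbb E_Qe^{-w\tau/2}\right).$$

We claim that
$$\mathbb E_Qe^{-w\tau/2}=\mathbb E_0\left[e^{\bar\theta S_\tau-m\tau/2};\tau<\infty\right]\le\alpha^{w/m}.$$
This is immediate if $\bar\theta=0$. Otherwise let $q=m/\bar\theta^2>1$. The $q$th power of $e^{\bar\theta S_t-mt/2}$ is a $P_0$-martingale of mean one, so Hölder's inequality gives the bound $\alpha^{1-1/q}=\alpha^{w/m}$.

Since $1-\alpha^x\ge x(1-\alpha)$ on $[0,1]$, we obtain $T(\phi,\theta)\ge2(1-\alpha)/m$. Now let $m\downarrow\|\theta\|^2/k$.

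**Level-$\alpha$ test.** Fix $a>0$ and $\alpha'\in(0,\alpha)$. Reject at time zero with probability $\alpha-\alpha'$. Otherwise, in attempt $n=1,2,\dots$, sample a uniform arm afresh until $\ln L(\mu)$ leaves $(-a,b_n)$, where $b_n=\ln(2n^2/\alpha')$. Reject if it exits at the top. By Ville's inequality, the level is at most $\alpha-\alpha'+\sum_ne^{-b_n}\le\alpha$.

**Expected stopping time.** Let $p=s/k$. Ville's inequality for $1/L(\mu)$ shows that each attempt rejects with probability at least $h=p(1-e^{-a})$.

The Gaussian overshoot has mean $\mathcal O(\mu)$. By Wald's identity, attempt $n$ therefore has expected length at most $2(a+pb_n+\mathcal O(\mu))/\mu^2$. Summing with weights $(1-h)^{n-1}$ gives

$$\mathbb E[\tau]\le(1-\alpha+\alpha')\,\frac2{p\mu^2}\cdot\frac{a+\mathcal O_{a,\alpha'}(\mu+p\ln(e/p))}{1-e^{-a}} .$$

Let $\mu,p\to0$, and then $a,\alpha'\to0$. ∎

### A.2 Proof of Theorem 4.1

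**The prior.** Fix $\eta\in(0,1/4)$ and $M>0$, and take $B$ from Lemma B.1. Draw $\ln\mu$ uniformly so that $\mu\in[k^{-(1-\eta)/2},k^{-\eta/2}]$. Thus $\mu$ has density $1/(\Lambda\mu)$, where $\Lambda=(\frac12-\eta)\ln k$.

Given $\mu$, each mean independently equals $\mu$ with probability $p=1/(k\mu^2)\le k^{-\eta}$, and is zero otherwise. The likelihood ratio to $P_0$, given $\mu$, is

$$R_t=\prod_i\left(1-p+pL_{i,t}(\mu)\right).$$

Fix $t\le t^*=\lfloor Mk\ln k\rfloor$. Put
$$\sigma=\min(\tau,t),\qquad\beta_t=P_0(\tau>t)\ge1-\alpha,\qquad I_t=\mathbb E_0\sigma=\sum_{u<t}\beta_u .$$
All $o(1)$ terms below are uniform in $t$, $\mu$ and the test.

**The likelihood ratio.** Let $U_i=1-\min\{L_{i,\sigma}(\mu),B\}$. For large $k$ we have $p|U_i|\le1/2$, so

$$-\ln R_\sigma\le p\sum_iU_i+p^2\sum_iU_i^2 .$$

Writing $L=L_{i,\sigma}(\mu)$, we have $U_i^2\le4B(1-\sqrt L)^2\le4B(L-1-\ln L)$. The second term therefore has $P_0$-expectation at most $2Bp^2\mu^2t=2Bpt/k=o(1)$.

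For the first term, $\sum_i(1-\min\{L_{i,u}(\mu),B\})$ is a $P_0$-submartingale started at zero. Its Doob decomposition at $\sigma$ gives $\sum_iU_i=D+A$, where $D$ is the martingale part and $A\ge0$.

Each increment is a $B\mu$-Lipschitz function of the new observation. Hence $\mathbb E_0D^2\le B^2\mu^2t$, and $p\,\mathbb E_0|D|\le B\sqrt{pt/k}=o(1)$. Since $\mathbb E_0L_{i,\sigma}(\mu)=1$, we also have
$$\mathbb E_0A=\mathbb E_0\sum_i(L_{i,\sigma}(\mu)-B)^+.$$

Thus $\mathbb E_0(-\ln R_\sigma)^+\le p\,\mathbb E_0A+o(1)$. Averaging over $\mu$ and applying Lemma B.1,

$$\mathbb E_\mu\mathbb E_0(-\ln R_\sigma)^+\le\lambda I_t+o(1),\qquad\lambda=\frac{1+\eta}{2\kappa k\Lambda}=\frac{1+\eta}{(1-2\eta)\,\kappa k\ln k}.$$

**Expected stopping time.** Let $P$ be the law under the prior. Jensen's inequality, conditionally on $\{\tau>t\}$, gives

$$P(\tau>t)=\mathbb E_\mu\mathbb E_0[R_\sigma;\tau>t]\ge(1-o(1))\,\beta_t\,e^{-\lambda I_t/(1-\alpha)} .$$

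We have $I_{t+1}-I_t=\beta_t$ and $I_{t^*}\ge(1-\alpha)t^*$. Also $\lambda t^*\ge M$ for large $k$. Summing over $t<t^*$ yields

$$\mathbb E\min(\tau,t^*)\ge(1-o(1))\int_0^{I_{t^*}}e^{-\lambda x/(1-\alpha)}dx\ge(1-o(1))(1-e^{-M})\frac{1-\alpha}\lambda .$$

Let $s$ be the number of nonzero means. By Chebyshev's inequality, $|s\mu^2-1|\le k^{-\eta/4}$ with probability $1-o(1)$. The exceptional event contributes $o(t^*)$ to the expectation above.

Given $(s,\mu)$, the instance is a uniformly permuted flat instance. Some nonexceptional pair therefore satisfies the same lower bound. Finally, let $\eta\to0$ and $M\to\infty$ sufficiently slowly. ∎

### A.3 Proof of Theorem 4.2

**Level-$\alpha$ test.** By Lemma B.2(i), phase $r$ rejects under $H_0$ with probability at most
$$\varepsilon z_r\Phi'(z_r)\le e^{-z_r^2/4}=\alpha'/(2r^2).$$
These probabilities sum to at most $\alpha'$.

**Expected stopping time.** Condition on not rejecting at time zero. Put $\ell=\ln k$, $m=\|\theta^+\|^2/k$ and $y_r=2^rm$. By Lemma B.2(ii), a trial in phase $r$ has expected cost at most

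$$\varepsilon a_r\left[(1+o(1))\kappa\ell+3y_r\right].\tag{4}$$

The whole phase therefore has expected cost $\mathcal O(\varepsilon y_r(\ell+y_r)/m)$. The assumption on $\|\theta^+\|$ gives $r\le\log_2y_r+\mathcal O(\ell^2)$. Consequently $z_r^2=o(y_r)$, uniformly over $y_r\ge\ell^{1/4}$.

*Early phases, $y_r<\ell^{1/4}$.* Their total expected cost is $\mathcal O(\ell^{3/4}/m)$.

*Middle phases, $\ell^{1/4}\le y_r\le\ell^{3/4}$.* Every arm satisfies $a_r(\theta_i^+)^2\le1$. Indeed, either $a_r=1$ or $a_r(\theta_i^+)^2\le2^rkm/\bar k\le y_r/\ell$.

By Lemma B.2(iii), each trial rejects with probability at least $(1-o(1))\varepsilon a_rm$. By (4), its expected cost is at most $(1+o(1))\kappa\ell/m$ times its rejection probability. Weight each trial by the probability of reaching it, and sum. At most one trial rejects, so these phases cost at most $(1+o(1))\kappa\ell/m$.

*Late phases, $y_r>\ell^{3/4}$.* We claim that, for large $k$, the trial rejection probabilities sum to at least $\ell^{1/4}/4$ in every phase with $y_r>\ell^{3/4}/2$. Let $\mu=\max_i\theta_i$.

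If $a_r\mu^2\le1$, Lemma B.2(iii) bounds the sum below by $\varepsilon y_r/2$, as required.

Otherwise $b_r/a_r=\bar k$ and $\mu^2b_r\ge\max(\bar k,y_r)$. By Lemma B.2(iii) with $z=1$, a trial on the best arm lasts until $b_r$ with probability at least $\varepsilon/2$. On that arm,
$$P(W_{b_r}<z_r\sqrt{b_r})\le\Phi(-\mu\sqrt{b_r}/2)\le e^{-\bar k/8}\le\varepsilon/4 .$$
The sum is then at least $(\bar k/k)\varepsilon/4\ge\ell^{1/2}/4$, which proves the claim.

The claim covers the last middle phase and all late phases. Hence the $j$th late phase is reached with probability at most $e^{-j\ell^{1/4}/4}$. It costs $\mathcal O(4^j\ell^2/m)$, so the late phases contribute $o(1/m)$.

Add the three contributions and multiply by $1-\alpha+\alpha'$. ∎

### A.4 Proof of Theorem 4.4

**Level-$\alpha$ test.** Under $H_0$, an attempt in phase $r$ rejects with probability at most $\alpha/(6r^2)$. A union bound gives level $\alpha$.

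**Expected stopping time.** Fix $\Delta$, and suppose that
$$2^r\mathcal E(\Delta)\ge C_0\qquad\text{and}\qquad n_r\Delta^2\ge8\ln(6r^2/\alpha).$$
By Lemma B.3, the champion has mean above $\Delta/2$ with probability at least $1/2$. Such a champion causes rejection with probability at least $1/2$. The phase therefore fails with probability at most $(3/4)^3<1/2$.

Phase $r$ costs at most $6n_r$, and this bound doubles with each phase. Thus $\mathbb E\tau\le Cn_{r_0}$, where $r_0$ is the first phase from which both conditions always hold.

Since $r\le\log_2n_r$, the second condition holds once $n_r\Delta^2\ge C(\ln(1/\alpha)+\ln\ln(16/\Delta))$. Also $H(\theta_i)\ge k/4$, so $\mathcal E(\Delta)\le4$, which covers the case $r_0=1$. This proves (3).

**Lower bound.** Take a symmetric level-$\alpha$ test with $T=T(\phi,\theta)<\infty$. Note that $T\ge1-\alpha$. Put $n=\lfloor4T\rfloor$ and $\Delta^2=\ln(1/\alpha)/(3n)$. By Markov's inequality, $P_\theta(\tau>n)\le1/4$.

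Call arm $i$ *strong* if $\theta_i\ge\Delta$. Obtain $\theta'$ by setting the strong means to zero, and $\theta''$ by setting all positive means to zero. By (1) and data processing,

$$P_{\theta'}(\tau\le n)\le\frac{\mathrm{KL}(P_{\theta'}\|P_{\theta''})+\ln2}{\ln(1/\alpha)}\le\frac{n\Delta^2/2+\ln2}{\ln(1/\alpha)}\le\frac12 .$$

In particular $\theta'\ne\theta$, so a strong arm exists. Expectations below are under $\theta'$. For strong $i$, define
$$u_i=\lceil\theta_i^{-2}\rceil,\qquad f_i=\mathbb E\min(N_{i,n},u_i)/u_i,\qquad F=\sum_{i\text{ strong}}f_i .$$

*Strong arms must be sampled.* Stop at round $n$, or earlier if some strong arm $i$ reaches $u_i$ pulls. By (1), the divergence from $P_{\theta'}$ to $P_\theta$ up to that time is at most $F$.

Consider the event that $\tau>n$ and no strong arm reaches its limit by round $n$. It has probability at least $1/2-F$ under $\theta'$, and at most $1/4$ under $\theta$. Pinsker's inequality gives $1/4-F\le\sqrt{F/2}$, so $F\ge1/16$.

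*Other arms must then be sampled too.* Fix a strong arm $i$ and any arm $j$. Let
$$v=\max\left\{1,\left\lfloor\tfrac12(\theta_i+|\theta_j'|)^{-2}\right\rfloor\right\}.$$
Then $\frac1{16}(\theta_i+\theta_j^-)^{-2}\le v\le u_i$. We claim that
$$vf_i\le6\,\mathbb EN_{j,n}.\tag{5}$$

This is clear for $j=i$. Otherwise, let $\xi$ be the first time the two arms together have $v$ pulls, capped at $n$. Put $x=\mathbb EN_{i,\xi}$ and $y=\mathbb EN_{j,\xi}$. By symmetry, $x$ is the expectation of $N_{j,\xi}$ after the means $\theta_i'=0$ and $\theta_j'$ are swapped.

If $v=1$, then $x=y$, because neither arm has been observed before the first pull of the pair. If $v>1$, then $v\theta_j'^2\le1/2$. Let $g$ and $g'$ be the densities of the stopped data before and after the swap. We have
$$g'\le2g+2(\sqrt g-\sqrt{g'})^2,\qquad\int(\sqrt g-\sqrt{g'})^2\le\mathrm{KL}(g\|g')=\tfrac12\theta_j'^2(x+y).$$
Hence $x\le2y+(x+y)/2$, that is, $x\le5y$. In both cases $vf_i\le\mathbb E\min(N_{i,n},v)\le x+y\le6y$, which proves (5).

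Summing (5) over $j$ gives $f_iH(\theta_i)\le96n$. Therefore $1/16\le F\le96\,n\,\mathcal E(\Delta)$. Together with $n=\ln(1/\alpha)/(3\Delta^2)$ and $n\le4T$, this proves (2).

**Competitive ratio.** Use the minimizer of (2) in (3), noting that it satisfies $\Delta^{-2}\le C\,\mathrm{opt}(\theta)/\ln(1/\alpha)$. ∎

### A.5 Proof of Corollary 4.5

An instance with $\max_i\theta_i=0$ is a limit of instances of either sign. The probability of each answer within a finite horizon is continuous in $\theta$. A $\delta$-correct procedure therefore stops on such an instance with probability at most $2\delta$. Our lower bounds use the level constraint only on these instances, so they hold with $\alpha=2\delta$.

For the upper bounds, interpret rejection as the answer "positive". After every $\lceil\ln k\rceil$ pulls of the test, make one separate pull, cycling through the arms. Using only these separate pulls, answer "negative" once every arm has a negative anytime-valid upper confidence bound of level $\delta'$. A wrong negative answer requires the bound of one fixed positive arm to fail, so it has probability at most $\delta'$. The extra pulls multiply the stopping time by at most $1+1/\ln k$.

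For (3), take $\delta'=\delta$ and run $\phi^{\mathsf{tour}}$ at level $\delta$. For the sharp constant, use the tests of A.1 and A.3 with $\alpha=2\delta$ and $\delta'=\alpha'<\delta$. Replace their initial coin by one that gives each answer with probability $\delta-\delta'$. The resulting procedures are $\delta$-correct and have the prefactor $1-2\delta+2\delta'$, which tends to $1-\alpha$. ∎

## B Useful Lemmas and Inequalities

**Lemma B.1 (Evidence across effect sizes).** *For every $\eta>0$ there is $B\ge2$ such that, for every $k$, every sampling rule and every bounded stopping time $\sigma$,*
$$\int_0^\infty\mathbb E_0\sum_i\left(L_{i,\sigma}(\mu)-B\right)^+\frac{d\mu}{\mu^3}\le\frac{1+\eta}{2\kappa}\,\mathbb E_0\sigma .$$

*Proof.* Define $v(x)=0$ for $x\le1$, and
$$v(x)=(x-1)^2+\int_1^x(x-y)^2e^{(y^2-1)/2}\,dy\qquad(x>1).$$
For $x>1$ we have $v'''=2e^{(x^2-1)/2}$. The function $v''-xv'+2v$ has second derivative $v''''-xv'''=0$ there. At $1^+$ its value is $2$ and its derivative is $0$. It therefore equals $2$ on $(1,\infty)$. By l'Hôpital's rule,
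$$v(x)\sim2e^{-1/2}e^{x^2/2}/x^3\qquad(x\to\infty).\tag{6}$$

Let $V(S,t)=t\,v(S/\sqrt t)$ and $V(0,0)=0$. For $t>0$, this function is nonnegative, $C^1$, and piecewise $C^2$ with locally bounded second derivatives. Away from the curve $S=\sqrt t$,
$$\left(\partial_t+\tfrac12\partial_S^2\right)V=\mathbf 1\{S>\sqrt t\}\le1 .$$
Itô's formula, localization and Fatou's lemma give
$$\mathbb EV(S+\sqrt hZ,t+h)\le V(S,t)+h\qquad(t,h>0).$$

We also need the step from $(0,0)$. By (6), $\mathbb Ev(Z)<\infty$. Take $t=h=1/2$ and average over $S\sim N(0,1/2)$. This gives $\mathbb Ev(Z)\le\frac12\mathbb Ev(Z)+\frac12$, so $\mathbb EV(Z,1)\le1$.

Only one arm changes in each round. Hence $\sum_iV(S_{i,t},N_{i,t})-t$ is a $P_0$-supermartingale, and
$$\mathbb E_0\sum_iV(S_{i,\sigma},N_{i,\sigma})\le\mathbb E_0\sigma .\tag{7}$$

Next, the substitution $u=\mu\sqrt t$ gives
$$\int_0^\infty(e^{\mu S-\mu^2t/2}-B)^+\frac{d\mu}{\mu^3}=t\,g_B(S/\sqrt t),\qquad g_B(x)=\int_0^\infty(e^{ux-u^2/2}-B)^+\frac{du}{u^3}.$$

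For large $x$, the integrand of $g_2$ vanishes when $u<(\ln2)/x$. The range $u\le x/2$ thus contributes $\mathcal O(x^2e^{3x^2/8})$. By dominated convergence, the remaining range contributes at most $(1+o(1))\sqrt{2\pi}\,e^{x^2/2}/x^3$. Comparing with (6),
$$\limsup_{x\to\infty}\frac{g_2(x)}{v(x)}\le\frac{\sqrt{2\pi e}}2=\frac1{2\kappa}.$$

Finally, $g_B\le g_2$, and $g_B(x)=0$ for $x\le\sqrt{2\ln B}$. For large $B$ we therefore have $g_B\le(1+\eta)v/(2\kappa)$ everywhere. The lemma follows from (7). ∎

**Lemma B.2 (One trial).** *Consider a trial with parameters $(a,b,\varepsilon,z)$ on an arm of mean $\mu$.*

*(i) If $\mu\le0$, it rejects with probability at most $(\varepsilon a/b)\,z\Phi'(z)$.*

*(ii) Its expected number of pulls is at most $a\left[4+\varepsilon\kappa\ln(b/a)+3\varepsilon(\mu^+)^2b\right]$.*

*(iii) It rejects with probability at least $(\varepsilon a/b)\left[(1-4\varepsilon)\min\{(\mu^+)^2,1/a\}\,b-z^2-1\right]$.*

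*Proof.* Under common noise, both the length of the trial and the event of rejection are nondecreasing in $\mu$. We may therefore assume $\mu\ge0$. In this proof, $\mathbb E_\mu$ denotes expectation under drift $\mu$.

Put $X_t=W_t/\sqrt t$ and $G_t=\{X_u>1\text{ for all }u\in[a,t]\}$. With zero drift, the martingale $W_u^2-u$ vanishes on the boundary. Optional stopping gives
$$\mathbb E_0[\psi(X_t)\mathbf 1_{G_t}\mid X_a]=(a/t)\,\psi(X_a).\tag{8}$$

In logarithmic time, $X$ is a stationary Ornstein–Uhlenbeck process, and so is reversible. Thus
$$\mathbb E_0[\psi(X_a)\mathbf 1_{G_t}\mid X_t]=(a/t)\,\psi(X_t).\tag{9}$$

The likelihood ratio for drift $\mu$ on $[0,t]$ depends only on $X_t$. Hence, for every $h\ge0$,
$$\mathbb E_\mu[\psi(X_a)\mathbf 1_{G_t}h(X_t)]=(a/t)\,\mathbb E[(\psi h)(Z+\mu\sqrt t)].\tag{10}$$

(i) Bound the continuation probability by $\varepsilon\psi(X_a)$. Apply (10) with $\mu=0$ and $t=b$, using $\int_z^\infty(x^2-1)\Phi'(x)\,dx=z\Phi'(z)$.

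(ii) We have $\mathbb E\psi(Z)=\kappa$, and $\psi(x+\rho)\le\psi(x)+2\rho|x|+\rho^2$ for $\rho\ge0$. By (10), the trial is still running at time $t\ge a$ with probability at most $(\varepsilon a/t)(\kappa+2\mu\sqrt t+\mu^2t)$. Integrate over $[a,b]$, then add the first $a$ pulls and one more for rounding. The inequality $4\mu\sqrt b\le2+2\mu^2b$ gives the claim.

(iii) By monotonicity, assume $\mu^2\le1/a$. Assume also $\mu^2b\ge1$, since otherwise the bound is negative. We use $\min(1,y)\ge y-y^2/4$ with $y=\varepsilon\psi(X_a)$.

Let $\rho=\mu\sqrt b$. By (10), the linear term contributes
$$\frac{\varepsilon a}b\,\mathbb E\left[(Z+\rho)^2-1;\ Z+\rho\ge z\right]\ge\frac{\varepsilon a}b(\rho^2-z^2-1).$$
Here we used that $(Z+\rho)^2\le z^2+Z^2$ when $Z+\rho<z$.

For the quadratic term, take $t=\mu^{-2}\in[a,b]$ and note that $G_b\subseteq G_t$. By Cauchy–Schwarz, (8) and (9),

$$\begin{aligned}\mathbb E_\mu[\psi(X_a)^2\mathbf 1_{G_t}]&=\mathbb E_0\left[\psi(X_a)^2e^{X_t-1/2}\mathbf 1_{G_t}\right]\\&\le\left(\mathbb E_0\left[\psi(X_a)^3\psi(X_t)\mathbf 1_{G_t}\right]\right)^{1/2}\left(\mathbb E_0\left[\frac{\psi(X_a)}{\psi(X_t)}e^{2X_t-1}\mathbf 1_{G_t}\right]\right)^{1/2}\\&\le\frac at\sqrt{\mathbb E\psi(Z)^4\cdot\mathbb Ee^{2Z-1}}\ \le\ a\mu^2\sqrt{60e}.\end{aligned}$$

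Since $\sqrt{60e}<16$, the quadratic term subtracts at most $4\varepsilon^2a\mu^2$. ∎

**Lemma B.3 (One tournament).** *There is an absolute constant $C_0$ with the following property. If $n\,\mathcal E(\Delta)\ge C_0$, the champion of a tournament of size $n$ has mean above $\Delta/2$ with probability greater than $1/2$.*

*Proof.* Let $y=\Delta/2$ and $a_j=\sqrt{m_j/2}$. Let $\pi_j$ be the law of an entrant in round $j$, and $\pi_J$ the law of the champion. Define the increasing functions
$$w_j(z)=\sum_l\pi_j(l)\,\Phi((z-\theta_l)a_j),\qquad Q_j(z)=\prod_{h<j}w_h(z).$$
Paired entrants are independent, so $\pi_j(l)=2^jQ_j(\theta_l)/k$.

Let $F_j=\pi_j\{l:\theta_l>y\}$. Its increments are
$$d_j=F_{j+1}-F_j=2\sum_{\theta_l>y\ge\theta_{l'}}\pi_j(l)\pi_j(l')\left[\Phi((\theta_l-\theta_{l'})a_j)-\tfrac12\right]\ge0 .$$

Suppose that $F_J\le1/2$. Then every $F_j\le1/2$, and $\sum_jd_j\le1/2$. Since $\Phi(1/2)-1/2>1/6$,
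$$\pi_j\{l:\theta_l\ge y+1/(2a_j)\}\le6d_j .\tag{11}$$

For $z\ge y$ we have $w_j(z)\ge1/4$. On this range, $1/w_j\le1+4(1-w_j)$ and $(\ln w_j)'\le2a_j$. Since $\sum_{h<j}a_h\le3a_j$, it follows that
$$\pi_j(l)\le e^3\,2^jQ_j(z)/k\qquad\text{whenever }\theta_l<y+1/(2a_j)\text{ and }z\ge y.\tag{12}$$

Fix an arm $i$ with $z=\theta_i\ge\Delta$. We bound its chance of losing in two ranges of rounds.

*Rounds with $za_j<2$.* An opponent $l$ wins with probability at most $e^{-(\theta_l^-a_j)^2/2}$. By (11) and (12),
$$\frac1{Q_{j+1}(z)}\le\frac{1+24d_j}{Q_j(z)}+\frac{8e^3}{km_0}\sum_la_j^2e^{-(\theta_l^-a_j)^2/2}.$$
Because $a_j^2$ doubles in each round, the sum of $a_j^2e^{-(\theta_l^-a_j)^2/2}$ over these rounds is at most $C(z+\theta_l^-)^{-2}$. After these rounds, $1/Q_j(z)$ is therefore at most $C(1+H(z)/(km_0))$.

*Rounds with $za_j\ge2$.* Here $y+1/(2a_j)\le3z/4$. By (11), $1-w_j(z)\le6d_j+\Phi(-za_j/4)$. These bounds have a bounded sum, so these rounds multiply $1/Q_j(z)$ by at most an absolute constant.

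Since $n=2^Jm_0$, we conclude that
$$\frac1{\pi_J(i)}\le C\left(\frac k{2^J}+\frac{H(\theta_i)}n\right).$$

If $J=J^*$, then $k/2^J\le1/C_0$. Otherwise $2^J=n$, and $k/2^J\le4H(\theta_i)/n$. In both cases,
$$\pi_J(i)\ge c\min\{C_0,n/H(\theta_i)\},$$
where $c$ does not depend on $C_0$. Summing over arms with $\theta_i\ge\Delta$ gives $F_J\ge c\min\{C_0,n\,\mathcal E(\Delta)\}=cC_0$. For $C_0>1/(2c)$, this contradicts $F_J\le1/2$. ∎
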